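# Cluster sets of Tseng's extragradient algorithm for quasimonotone variational inequalities are unions of tori

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the self-adaptive Tseng algorithm can fail to converge for a quasimonotone Lipschitz operator that has a Minty solution. No condition is imposed on the zeros of the operator. In $\mathbb R^d$, either the iterates converge to a solution, or their cluster set is a disjoint union of tori of zeros, on which the limiting motion is quasi-periodic after a change of time. Hence the algorithm converges whenever the non-Minty zeros contain no simple closed curve. For relatively compact sequences in a Hilbert space, compact connected abelian groups replace the tori, and every metrizable group of this kind occurs. The proof also applies to other projection methods and to continuous trajectories.

## 1 Introduction

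Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $F:H\to H$ be continuous. The variational inequality $VI(C,F)$ asks for $u\in C$ with
$$\langle F(u),z-u\rangle\ge0,\qquad\forall z\in C.\tag{1.1}$$
Its dual, or Minty, problem asks for $u\in C$ with
$$\langle F(z),z-u\rangle\ge0,\qquad\forall z\in C.\tag{1.2}$$
Write $S$ and $S_D$ for the two solution sets. Then $S_D\subseteq S$. For quasimonotone $F$ the inclusion can be strict, because $S$ also contains
$$A=\{p\in C:F(p)=0\}\setminus S_D .$$

The basic methods for (1.1) are the extragradient algorithm of Korpelevich [10], its subgradient variant [5], and the algorithm of Tseng [14]. Liu and Yang [11] equipped the last of these with a self-adaptive step size. They proved weak convergence when $S_D\ne\emptyset$, the operator is quasimonotone, Lipschitz and sequentially weakly continuous, and $A$ is finite. Their finiteness argument is still in use [13]. Wang, Liu and Yang [15] allowed $A$ to be infinite, provided that its points are uniformly separated by weak neighborhoods.

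These arguments work because a sequence with vanishing steps cannot jump between isolated points. For general $A$, Fejér monotonicity shows only that the cluster set in $\mathbb R^d$ is a continuum on a sphere; compare [2]. Two problems remain.

**(P1)** Can the restriction on $A$ be dropped?

**(P2)** If not, what does a nonconvergent sequence look like, and which sets $A$ can obstruct convergence?

The answer to (P1) is negative, already in the plane. Our main result concerns (P2). *In $\mathbb R^d$, the cluster set of a nonconvergent sequence is a disjoint union of topological tori contained in $A$, and the limiting motion on each torus is a linear flow after a change of time.* In $\mathbb R^3$ the cluster set is a single Jordan curve. Thus $A$ may contain arcs, trees or any other set without simple closed curves, and the algorithm still converges. In Hilbert space we treat relatively compact sequences and identify exactly which topological types replace the tori.

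The closest earlier result is due to Dafermos and Slemrod [6]. A contraction semigroup, such as one generated by a maximal monotone operator, acts by isometries on its $\omega$-limit sets, and the motion on a compact $\omega$-limit set is almost periodic. Quasimonotone flows are not contractions, and our tori need not be orbits of Euclidean isometry groups (Example 6.2). What survives is that the distance from a moving point to a neighboring *orbit* cannot increase. This leads to a nonsmooth counterpart of Carrière's theorem [4] that orbit closures of Riemannian flows are tori. That theorem guided Section 5, but it does not apply here, since the cluster set is not known in advance to be a manifold. Our use of limit curves follows Benaïm and Hirsch [3], and Lemma 4.1 is a form of the local Minty argument of Aussel and Hadjisavvas [1].

Section 2 lists the quoted results, and Section 3 gives the algorithm and assumptions. Section 4 constructs a flow on the cluster set. Section 5 proves the main theorems, and Section 6 contains the examples.

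## 2 Preliminaries

**Definition 2.1.** The mapping $F$ is *quasimonotone* if
$$\langle F(u),z-u\rangle>0\ \Longrightarrow\ \langle F(z),z-u\rangle\ge0,\qquad\forall u,z\in H.$$

**Definition 2.2.** A compact set $M\subset H$ is

(i) a *torus* if it is homeomorphic to $\mathbb T^k=\mathbb R^k/\mathbb Z^k$ for some $k\ge1$;

(ii) *diametral* if $\max_{q\in M}\|p-q\|=\operatorname{diam}M$ for every $p\in M$;

(iii) of *positive reach* if there is $c_0>0$ such that
$$\langle z-p,q-p\rangle\le c_0\|z-p\|\,\|q-p\|^2$$
whenever $z\in H$, $q\in M$, and $p$ is a point of $M$ nearest to $z$.

Compact $C^2$ submanifolds of $\mathbb R^d$ have positive reach. Cluster points are always taken in norm.

A subset of $\mathbb R$ is *syndetic* if it meets every interval of some fixed length. Every flow on a compact space has a minimal compact invariant subset. Within such a subset, every orbit visits each nonempty open set syndetically, with a bound independent of the orbit [12].

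A *local group* is a Hausdorff space with an identity, a continuous inversion and a continuous product. The product is defined on an open set of pairs that includes all $(1,x)$, $(x,1)$ and $(x,x^{-1})$, and it satisfies the group laws where defined.

**Lemma 2.1** ([7, Theorem 1.1]). *A locally compact local group has a symmetric open neighborhood of the identity that is isomorphic, as a local group, to a symmetric open neighborhood of the identity in a Hausdorff topological group.*

**Lemma 2.2** (see [9, §§24–25]).

(i) *Every neighborhood of $0$ in a locally compact abelian group $G$ contains a compact subgroup $N$ such that $G/N$ is a Lie group, possibly disconnected.*

(ii) *A nontrivial compact connected abelian group that is locally Euclidean is isomorphic to some $\mathbb T^k$.*

(iii) *The dual of a compact connected metrizable abelian group is countable and torsion-free.*

**Lemma 2.3** (Steinitz; see [8]). *Finitely many vectors of $\mathbb R^m$ with norms at most $\beta$ and sum zero can be ordered so that all partial sums have norm at most $m\beta$.*

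## 3 The Method

We use two assumptions.

**(A1)** $S_D\neq\emptyset$.

**(A2)** $F:H\to H$ is quasimonotone and $L$-Lipschitz continuous.

**Algorithm 3.1** (Liu and Yang [11]). Choose $u_1\in H$, $\lambda_1>0$, $\mu\in(0,1)$ and a summable sequence $\xi_n\ge0$. Compute
$$z_n=P_C(u_n-\lambda_nF(u_n)),\qquad u_{n+1}=z_n+\lambda_n(F(u_n)-F(z_n)),$$
$$\lambda_{n+1}=\min\Big\{\frac{\mu\|u_n-z_n\|}{\|F(u_n)-F(z_n)\|},\ \lambda_n+\xi_n\Big\}.$$
The quotient is read as $+\infty$ if its denominator vanishes. If $u_n=z_n$ or $F(z_n)=0$, then $z_n\in S$ and the algorithm stops.

We consider infinite runs. The analysis uses only the following property.

**Definition 3.1.** A sequence $\{u_n\}$ is *admissible* if there are $z_n\in C$, $\lambda_n>0$ and a summable sequence $e_n\ge0$ such that
$$\|u_{n+1}-p\|^2\le\|u_n-p\|^2-2\lambda_n\langle F(z_n),z_n-p\rangle+e_n(1+\|p\|),\qquad\forall p\in C,\tag{3.1}$$
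and both $\|u_n-z_n\|$ and $\|u_{n+1}-u_n\|$ tend to zero.

**Lemma 3.1** (cf. [11]). *Assume (A1) and (A2). In Algorithm 3.1, $\lambda_n$ has a positive limit, $\|u_n-p\|$ converges for each $p\in S_D$, and $\sum\|u_n-z_n\|^2<\infty$. After finitely many terms are removed, $\{u_n\}$ is admissible.*

*Proof.* We have $\min\{\lambda_1,\mu/L\}\le\lambda_{n+1}\le\lambda_n+\xi_n$, which gives the first assertion. For $p\in C$, expand $\|u_{n+1}-p\|^2$ and use $\langle z_n-u_n+\lambda_nF(u_n),z_n-p\rangle\le0$. This gives
$$\|u_{n+1}-p\|^2\le\|u_n-p\|^2-\Big(1-\frac{\mu^2\lambda_n^2}{\lambda_{n+1}^2}\Big)\|u_n-z_n\|^2-2\lambda_n\langle F(z_n),z_n-p\rangle.$$
The bracket tends to $1-\mu^2>0$, so (3.1) eventually holds with $e_n=0$. Taking $p\in S_D$ gives the next two assertions. Finally, $\|u_{n+1}-z_n\|\le\lambda_nL\|u_n-z_n\|\to0$. ∎

**Remark 3.1.** Under (A1) and (A2), the standard estimates show that the methods of [5, 10] with a fixed step $\lambda<1/L$ also produce admissible sequences. Two further examples need no Minty solution and have $z_n=u_n$.

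(a) Let $u_1\in C$ and $u_{n+1}=P_C(u_n-\lambda_nF(u_n))$, where $e_n=\lambda_n^2\|F(u_n)\|^2$ is summable.

(b) Let $v:[0,\infty)\to C$ be a locally absolutely continuous solution of $v'+F(v)\in-N_C(v)$, where $N_C$ is the normal cone. Divide each $[j,j+1]$ into finitely many cells on which $v$, $F(v)$ and $\langle F(v),v\rangle$ oscillate by at most $2^{-j}$. Let $u_n$ be the values at the division points and $\lambda_n$ the cell lengths. Integration gives (3.1) with $e_n=2^{1-j}\lambda_n$. The cluster set of $\{u_n\}$ is the $\omega$-limit set of $v$.

## 4 The Limit Flow

Throughout this section and Section 5.1, $F:H\to H$ is continuous and quasimonotone, and $\{u_n\}$ is admissible, relatively compact and **not convergent**.

The cluster set $W\subset C$ is compact, and it is connected because the steps tend to zero. Moreover $W\cap S_D=\emptyset$. Indeed, by (3.1) the distance $\|u_n-p\|$ converges for each $p\in S_D$, and its limit would be zero if $p\in W$.

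### 4.1 Limit Curves

**Lemma 4.1.** *If $\langle F(p),a-p\rangle>0$, there is $r>0$ such that*
$$\langle F(z),z-p\rangle\ge r\|F(z)\|\qquad\text{whenever }\|z-a\|<r .$$

*Proof.* Choose $r$ so that $\langle F(q),z-q\rangle>0$ for $\|q-p\|\le r$ and $\|z-a\|<r$. Then $\langle F(z),z-q\rangle\ge0$. If $F(z)\neq0$, take $q=p+rF(z)/\|F(z)\|$. ∎

Each $a\in W$ admits such a point $p\in C$. Choose finitely many triples $(a_i,p_i,r_i)$ as in the lemma, with $p_i\in C$, so that the open balls $B(a_i,r_i)$ cover $W$. Put
$$\tau_n=\lambda_n\|F(z_n)\|,\qquad t_n=\sum_{j<n}\tau_j .$$
For large $n$, the point $z_n$ lies in some $B(a_i,r_i)$. Then
$$2r_i\tau_n\le\|u_n-p_i\|^2-\|u_{n+1}-p_i\|^2+e_n(1+\|p_i\|).$$
Hence $\tau_n\to0$.

For $m>n$, let $Q=\max_{n\le j\le m}\|u_j-z_n\|$. Summing (3.1) with $p=z_n$ gives $Q^2\le2(t_m-t_n)(Q+o(1))+o(1)$, where the terms $o(1)$ depend only on $n$. Therefore
$$\|u_m-u_n\|\le2(t_m-t_n)+o(1)\qquad(n\to\infty,\text{ uniformly in }m>n).\tag{4.1}$$
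Since $\{u_n\}$ is not Cauchy, $t_n\to\infty$.

Set $u(t)=u_n$ for $t_n\le t<t_{n+1}$. A *limit curve* is a locally uniform limit on $\mathbb R$ of translates $u(s_k+\cdot)$ with $s_k\to\infty$. By (4.1) and the Arzelà–Ascoli argument, every such sequence of translates has a convergent subsequence. The limit curves are $2$-Lipschitz, lie in $W$ and cover $W$. They form a compact, translation invariant family.

**Lemma 4.2.** *Let $x,y$ be limit curves, differentiable at $t$ and $s$ respectively.*

(i) *If $a,p,r$ are as in Lemma 4.1, $p\in C$ and $\|x(t)-a\|<r$, then $\langle x'(t),p-x(t)\rangle\ge r$.*

(ii) *We have*
$$\min\{\langle x'(t),x(t)-y(s)\rangle,\ \langle y'(s),y(s)-x(t)\rangle\}\le0.\tag{4.2}$$

*Proof.* Let $x=\lim u(s_k+\cdot)$ and $\eta>0$. Sum (3.1) over the steps between the times $s_k+t$ and $s_k+t+\eta$. The corresponding $\tau_j$ have sum $\eta+o(1)$. By (4.1), the corresponding $z_j$ lie within $2\eta+o(1)$ of $x(t)$.

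In case (i), for small $\eta$ this gives $\|x(t+\eta)-p\|^2-\|x(t)-p\|^2\le-2r\eta$. Divide by $\eta$ and let $\eta\to0$.

For (ii), suppose both inner products exceed some $\delta>0$, and take $p=y(s)$. For small $\eta$, the increment of $\|x-p\|^2$ on $[t,t+\eta]$ exceeds $2\delta\eta$. So some term of the sum has $\langle F(z_j),p-z_j\rangle>\delta\|F(z_j)\|$. We obtain in this way points $z,z'$ with $\|z-x(t)\|<\delta$, $\|z'-y(s)\|<\delta$ and
$$\langle F(z),y(s)-z\rangle>\delta\|F(z)\|,\qquad\langle F(z'),x(t)-z'\rangle>\delta\|F(z')\|.$$
Then $\langle F(z),z'-z\rangle>0$ and $\langle F(z'),z-z'\rangle>0$, contrary to quasimonotonicity. ∎

We now normalize the curves. Take a continuous partition of unity $\{\psi_i\}$ on $W$ subordinate to the balls $B(a_i,r_i)$, and put
$$\alpha(b)=\sum_i\psi_i(b)(p_i-b)/r_i .$$
By Lemma 4.2(i), $\langle\alpha(x),x'\rangle\ge1$ almost everywhere. Reparametrize each limit curve by $\int_0^t\langle\alpha(x),x'\rangle$. This change is bi-Lipschitz. It depends continuously on $x$, because locally uniform convergence of uniformly Lipschitz curves implies weak convergence of their derivatives in $L^2_{\rm loc}$.

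We obtain a compact, translation invariant family $X$ of $2$-Lipschitz curves that cover $W$ and satisfy
$$\langle\alpha(x),x'\rangle=1\quad\text{a.e.}\tag{4.3}$$
Inequality (4.2) remains valid once a null set of times is excluded for each curve.

The function $\alpha$ is uniformly continuous. After changing the units of length and time, and rescaling $\alpha$, we may therefore assume that the curves are $1$-Lipschitz, that (4.3) holds, and that
$$\langle\alpha(a),x'(t)\rangle\ge\tfrac12\quad\text{a.e. where }\|x(t)-a\|\le10,\qquad a\in W.\tag{4.4}$$
Fix $K\ge2$ with $\|\alpha\|\le K/2$, and put $\varepsilon=1/(10K)$ and $\varepsilon_1=\varepsilon/(2K)$. From (4.4),
$$|t-s|\le K\|x(t)-x(s)\|\qquad\text{if }|t-s|\le10.\tag{4.5}$$
In particular,
$$\|x(t)-x(s)\|\le2\varepsilon\ \Longrightarrow\ |t-s|\le\tfrac15\ \text{ or }\ |t-s|>10.\tag{4.6}$$

For $a\in W$, define
$$\Sigma_a=\{b\in W:\langle\alpha(a),b-a\rangle=0,\ \|b-a\|<\varepsilon\}.$$
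A time $s$ with $y(s)\in\Sigma_a$ is a *crossing* of $\Sigma_a$ by $y\in X$. By (4.4) and (4.6), distinct crossings are more than $10$ apart. Each crossing persists, and moves continuously, under small changes of $a$ and $y$.

If $\|y(s)-a\|=\delta<\varepsilon_1$, then (4.4) gives a crossing $s^*$ with
$$|s^*-s|\le K\delta,\qquad\|y(s^*)-a\|\le2K\delta .$$
We say that $s^*$ is obtained by *sliding* $s$. Finally, let
$$\Delta(a;y,s)=\min_{|r-s|\le1}\|a-y(r)\|.$$
If $\|a-y(s)\|\le\varepsilon$, all minimizers lie within $1/5$ of $s$, and $\Delta$ does not change when $s$ moves by at most $1/2$. At a crossing with $\Delta<\varepsilon_1$, sliding a minimizer shows that $\|y(s)-a\|\le2K\Delta$.

### 4.2 Neighboring Curves Are Parallel

**Lemma 4.3.** *Let $x,y\in X$, and let $s$ be a crossing of $\Sigma_{x(0)}$ by $y$ with $\Delta(x(0);y,s)\le\delta<\varepsilon_1$. There is a unique continuous $h:[0,\infty)\to\mathbb R$ with $h(0)=s$ and $y(h(t))\in\Sigma_{x(t)}$. The function*
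$$f(t)=\Delta(x(t);y,h(t))$$
*is nonincreasing, and $|h(t)-s|$ is bounded in terms of $t$ and $\delta$. Functions $h$ that start at different crossings never meet.*

*Proof.* Local existence, uniqueness and the last assertion follow from the persistence and separation of crossings.

Locally, $f(t)$ is the minimum of $\|x(t)-y(r)\|$ over a fixed interval of values $r$, attained only in its interior. So $f$ is Lipschitz. Fix $t$ outside the null set of $x$, and let $r$ be the largest minimizer.

Suppose $\langle x'(t),x(t)-y(r)\rangle>0$. The same inequality holds at all $r'$ near $r$. By (4.2), $r'\mapsto\|x(t)-y(r')\|$ is then nonincreasing near $r$, which produces a larger minimizer. Hence $\langle x'(t),x(t)-y(r)\rangle\le0$, and
$$f(t+\eta)^2\le\|x(t+\eta)-y(r)\|^2\le f(t)^2+o(\eta)\qquad(\eta\downarrow0).$$
Thus $f$ is nonincreasing.

Given $t_0$ in the domain of $h$, slide a minimizer at time $t_0$ onto $\Sigma_{x(t)}$. This continues $h$ for $|t-t_0|<\varepsilon_1-\delta$ and changes it by less than $1$. Global existence and the bound follow. ∎

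In particular,
$$\|x(0)-y(0)\|<\varepsilon_1\ \Longrightarrow\ \operatorname{dist}(x(t),y(\mathbb R))\le\|x(0)-y(0)\|\quad\forall t\ge0.\tag{4.7}$$
We call the sets $\overline{x(\mathbb R)}$, $x\in X$, *orbit closures*.

**Lemma 4.4.**

(i) *If $x,y\in X$ and $x(0)=y(0)$, then $x=y$ on $[0,\infty)$.*

(ii) *The orbit closures partition $W$. A curve of $X$ that meets an orbit closure $M$ lies in $M$, and it visits each nonempty open subset of $M$ syndetically.*

(iii) *If two orbit closures $M,M'$ are at distance less than $\varepsilon_1$, then $\operatorname{dist}(\cdot,M')$ is constant on $M$.*

(iv) *Every orbit closure is diametral.*

*Proof.* (i) Lemma 4.3 gives $x=y\circ h$ with $h(0)=0$. By (4.5), $h$ is locally bi-Lipschitz. Then (4.3) gives $h'=1$.

(ii) Let $M=\overline{x(\mathbb R)}$. Among the limit points in $X$ of $x(t+\cdot)$ as $t\to-\infty$, choose a minimal compact invariant set $Y$. The set $\{y(0):y\in Y\}$ is contained in $M$. It also contains $x(\mathbb R)$, by (4.7) applied at times tending to $-\infty$. So it equals $M$.

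By (i), any forward half-curve that starts in $M$ is a half-curve of $Y$. It is therefore dense in $M$, and it visits each open set with bounded gaps, uniformly in its starting point. Two orbit closures with a common point thus coincide, and (ii) follows.

(iii) Let $a\in M$ satisfy $\operatorname{dist}(a,M')<\varepsilon_1$. By (4.7) and (ii), $\operatorname{dist}(b,M')\le\operatorname{dist}(a,M')$ for every $b\in M$. Now exchange $a$ and $b$.

(iv) Put $f(t)=\max_{p\in M}\|x(t)-p\|^2$. For almost every $t$, we have $f'(t)=2\langle x'(t),x(t)-p\rangle$ for every maximizer $p$. Suppose $f'(t)>0$, and take $y\in X$ with $y(0)$ a maximizer. By (4.2), $\|y(s)-x(t)\|$ is nonincreasing near every $s$ at which $y(s)$ is a maximizer. Hence $y(s)$ is a maximizer for all $s\le0$. This is impossible, since these points accumulate at $x(t)$ by (ii).

So $f$ is nonincreasing. Every forward half of $x$ is dense in $M$, and hence the farthest distance is constant on $M$. ∎

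**Lemma 4.5.** *If $x$ and $y$ lie in the same orbit closure $M$, the function $f$ in Lemma 4.3 is constant.*

*Proof.* For $a\in M$ and $0<\delta<\varepsilon_1$, let $V(a,\delta)$ be the set of crossings $s$ of $\Sigma_a$ by $y$ with $\Delta(a;y,s)<\delta$. Put
$$\nu(a,\delta)=\limsup_{T\to\infty}\frac{\#(V(a,\delta)\cap[0,T])}{T}<\infty .$$
Lemma 4.3 gives an injection $V(x(0),\delta)\to V(x(t),\delta)$ with bounded displacement. The same applies at any starting time, so $\nu(x(t),\delta)$ is nondecreasing in $t$. Sliding likewise gives
$$\nu(a,\delta)\le\nu(a',\delta+\|a-a'\|)\qquad\text{if }\delta+\|a-a'\|<\varepsilon_1 .$$
The curve $x$ returns arbitrarily near $x(0)$ at arbitrarily large times. Consequently
$$\nu(x(t),\delta)=\nu(x(0),\delta)\qquad(t\ge0)\tag{4.8}$$
at every continuity point $\delta$ of the monotone function $\nu(x(0),\cdot)$.

Suppose $f(t)<f(0)$, and choose such a continuity point $\delta$ strictly between these values. By Lemma 4.4(i), (ii) and compactness of $X$, there is a syndetic set of $q$ for which $y(q+\cdot)$ is as close as we wish to $y$ on a prescribed bounded interval.

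For these $q$, persistence gives a continuous branch of crossings near $q+h$ on $[0,t]$. On this branch $\delta<\Delta<\varepsilon_1$ at time $0$, and $\Delta<\delta$ at time $t$. The endpoints of these branches form a syndetic subset of $V(x(t),\delta)$. This subset is disjoint from the image of $V(x(0),\delta)$, because different branches never meet. Hence $\nu(x(t),\delta)>\nu(x(0),\delta)$, contrary to (4.8). ∎

Fix an orbit closure $M$ and curves $x,y$ in $M$. If $\|x(t_0)-y(s)\|<\varepsilon_1$, apply Lemma 4.5 starting slightly before $t_0$. It shows that $\Delta(x(t);y,s)$ is constant for $t$ near $t_0$. The continuation in Lemma 4.3 therefore also works backward, so $h$ is defined on $\mathbb R$ and Lemma 4.4(i) holds for all times. Thus the curves in $M$ are the orbits of a flow $\varphi_t$, which is continuous by compactness of $X$.

For nearby $a,b\in M$, put
$$D(a,b)=\min_{|r|\le1}\|a-\varphi_rb\|.$$
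We have shown that
$$D(\varphi_ta,\varphi_sb)\ \text{ is locally constant in }(t,s)\text{ where }\|\varphi_ta-\varphi_sb\|<\varepsilon_1.\tag{4.9}$$
On sufficiently small sets, $D$ is symmetric and satisfies the triangle inequality. To see this, move $b$ along its orbit to $b'$ with $\|a-b'\|=D(a,b)$, and move $c$ to $c'$ with $\|b'-c'\|=D(b,c)$. By (4.9), $D(b,a)\le\|b'-a\|$ and $D(a,c)\le\|a-c'\|$.

For $o\in M$ and $b,c\in\Sigma_o\cap M$ near $o$, (4.4) gives
$$D(b,c)\le\|b-c\|\le2KD(b,c).$$
So $D$ is a metric near $o$ in $\Sigma_o\cap M$, and it induces the norm topology.

## 5 Structure of the Cluster Set

### 5.1 Orbit Closures Are Groups

**Lemma 5.1.** *Let $x\in X$ and $M=\overline{x(\mathbb R)}$. There are an increasing bi-Lipschitz bijection $\Theta$ of $\mathbb R$ and an abelian topological group structure on $M$ such that $x\circ\Theta^{-1}:\mathbb R\to M$ is a homomorphism.*

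*Proof.* If $x$ is not injective, it is periodic and nonconstant, and $M$ is a circle group. Assume that $x$ is injective, and put $o=x(0)$.

**Step 1. A product of return times.** Call a continuous $h:\mathbb R\to\mathbb R$ a *$\delta$-shift* if $\|x(h(t))-x(t)\|\le\delta$ for all $t$. The composition of a $\delta$-shift and a $\delta'$-shift is a $(\delta+\delta')$-shift.

For each $T$, uniformly over all $\delta$-shifts,
$$\sup_{t\in\mathbb R,\ |r|\le T}|h(t+r)-h(t)-r|\to0\qquad(\delta\to0).\tag{5.1}$$
Indeed, uniform continuity of the flow shows that both $x(h(t+r))$ and $x(h(t)+r)$ are close to $x(t+r)$. The difference of their arguments is continuous in $r$ and vanishes at $r=0$, so (4.5) and (4.6) apply. For small $\delta$ it follows that
$$|h(t+r)-h(t)-r|\le(|r|+1)/10\qquad\forall t,r.\tag{5.2}$$

By (4.6), two small shifts $h,k$ satisfy one of the relations $|h-k|\le1/5$, $h-k>10$ or $k-h>10$ on all of $\mathbb R$. In the first case we call them equivalent. The other two cases order the equivalence classes. By (5.2), composition on either side with a small shift respects both equivalence and strict order.

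Let $R$ be the set of crossings of $\Sigma_o$ by $x$, and put
$$\rho(s)=D(o,x(s)),\qquad R_\delta=\{s\in R:\rho(s)<\delta\}.$$
Each $R_\delta$ is syndetic. For $s\in R_\delta$, let $h_s$ be the continuous function on $\mathbb R$ with $h_s(0)=s$ and $x(h_s(t))\in\Sigma_{x(t)}$. It is a $2K\rho(s)$-shift. Every small shift $h$ is equivalent to exactly one $h_s$, found by sliding $h(0)$.

From now on, fix $\delta$ so small that these statements, and the metric properties of $D$, apply to compositions of at most three $h_s$ with $s\in R_{10\delta}$. Define $s*t$ by requiring $h_{s*t}$ to be equivalent to $h_s\circ h_t$. This product is associative where used, has identity $0$, and is strictly increasing in each variable.

Inverses exist. By (5.2), $h_s$ has a zero, and sliding that zero gives $s^{-1}$ with $s*s^{-1}=0$. Cancellation then gives $s^{-1}*s=0$.

From (4.4) and (4.9), respectively,
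$$|s*t-h_s(t)|\le2K^2\rho(s),\qquad D(x(s*t),x(s'*t))=D(x(s),x(s')).\tag{5.3}$$
The second identity holds because $D(x(h_s(r)),x(h_{s'}(r)))$ is constant in $r$. It implies $\rho(s*t)\le\rho(s)+\rho(t)$ and $\rho(s^{-1})=\rho(s)$.

**Step 2. The product is commutative near the identity.** If $t<t'$ are consecutive elements of a syndetic set $P\subset R_\delta$, call $g=t^{-1}*t'$ a *gap* of $P$. Gaps are positive elements of $R_{2\delta}$. By (5.2), $g\le2(t'-t)+2$. Since $R$ is separated, $P$ has only finitely many gaps.

Let $n_0$ be an integer larger than all gaps of $R_\delta$, and put $\eta=\delta/n_0$. Suppose $s\in R_\eta$ does not commute with a gap $g$. After replacing $s$ by $s^{-1}$ if necessary, we have $s*g*s^{-1}<g$. Conjugation preserves order and increases $\rho$ by at most $2\rho(s)$. Repeating it gives
$$g=g_0>g_1>\dots>g_{n_0}>0,\qquad g_j\in R_{4\delta}.$$
This is impossible, because $g<n_0$ and the elements of $R$ are more than $10$ apart.

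Every element of $R_\delta$ is reached from $0$ by successive multiplications by gaps or their inverses, without leaving $R_\delta$. Hence $s$ commutes with all of $R_\delta$. In particular, $*$ is commutative on $R_\eta$.

The points $x(s)$, $s\in R_\eta$, are dense in the locally compact space
$$B=\{b\in\Sigma_o\cap M:D(o,b)<\eta\}.$$
By (5.3) and commutativity, the operations $x(s)\oplus x(t)=x(s*t)$ and $\ominus x(s)=x(s^{-1})$ are Lipschitz for $D$. They extend by continuity and make $B$ a commutative local group on which $D$ is translation invariant.

By Lemma 2.1, a neighborhood $U_0$ of $o$ in $B$ is identified with an open neighborhood of the identity in a topological group $G$. Replacing $G$ by the subgroup generated by a smaller neighborhood, and shrinking $U_0$, we may assume that $G$ is locally compact and abelian.

**Step 3. An additive clock on return times.** Choose a compact subgroup $N\subset U_0$ such that $G/N$ is a Lie group, of dimension $m\ge0$. A suitably scaled exponential chart of $G/N$ gives a symmetric open neighborhood $U\subset U_0$ of $N$ and a continuous odd map $\ell:U\to\mathbb R^m$ such that
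$$b,c\in U,\ |\ell(b)+\ell(c)|<1\ \Longrightarrow\ b\oplus c\in U,\ \ \ell(b\oplus c)=\ell(b)+\ell(c).$$
Put $\beta=1/(2m+2)$ and
$$P_\gamma=\{t\in R:x(t)\in U,\ |\ell(x(t))|<\gamma\},\qquad\iota(t)=(x(t),\ell(x(t)))\in G\times\mathbb R^m .$$
The set $P_\beta$ is syndetic, and its finitely many gaps lie in $P_{2\beta}$. Let $\Gamma$ be the group generated by their images under $\iota$. It contains $\iota(P_\beta)$.

We claim that no sum $\iota(g_1)+\dots+\iota(g_n)$ vanishes, where $n\ge1$ and the $g_j$ are gaps, possibly repeated. Otherwise, use Lemma 2.3 to order the terms so that the partial sums of their $\mathbb R^m$-components have norm at most $2m\beta<1$. The successive products $g_1*\dots*g_j$ are then all defined and lie in $P_1$. They increase strictly with $j$. The last one is a time $t>0$ with $x(t)=o$, which contradicts injectivity.

The elements $\iota(g)$ give rational vectors in the finite-dimensional space $\Gamma\otimes\mathbb R$. If zero were in their convex hull, it would be a rational convex combination of them. Clearing denominators and torsion would contradict the claim. By separation, there is a homomorphism $\theta:\Gamma\to\mathbb R$ with $\theta(\iota(g))\ge1$ for every gap $g$.

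Write $\theta(t)$ for $\theta(\iota(t))$. Then $\theta(s*t)=\theta(s)+\theta(t)$ whenever $s,t,s*t\in P_\beta$. Moreover, for some constant $c$,
$$1\le\theta(p)-\theta(q)\le c(p-q)\qquad(p>q\text{ in }P_\beta).\tag{5.4}$$

**Step 4. Extension of the clock to all times.** Choose a continuous $\chi:\Sigma_o\cap M\to[0,1]$ that equals $1$ near $o$ and has compact support in $\{b\in U:|\ell(b)|<\beta/2\}$. For $p\in P_\beta$, define
$$w_t(p)=\frac{\chi(x(p))e^{-(t-p)^2/2}}{\sum_{q\in P_\beta}\chi(x(q))e^{-(t-q)^2/2}},\qquad\Theta(t)=\sum_{p\in P_\beta}w_t(p)\theta(p).$$
The set $P_\beta$ is separated, and its subset where $\chi(x(p))=1$ is syndetic. So the denominator lies between two positive constants. Differentiation gives
$$\Theta'(t)=\frac12\sum_{p,q}w_t(p)w_t(q)(p-q)(\theta(p)-\theta(q)).$$
By (5.4), this also lies between two positive constants. Hence $\Theta$ is an increasing bi-Lipschitz bijection.

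We claim that
$$\sup_t|\Theta(h_s(t))-\Theta(t)-\theta(s)|\to0\qquad\text{as }\rho(s)\to0.\tag{5.5}$$
Let $s\in P_{\beta/4}$. The map $p\mapsto s*p$ is injective from $P_{3\beta/4}$ into $P_\beta$, and its image contains $P_{\beta/2}$. Let $p_t$ be an element of $P_\beta$ nearest to $t$. Since the weights sum to one, the difference in (5.5) equals
$$\sum_{p\in P_{3\beta/4}}\big[w_{h_s(t)}(s*p)-w_t(p)\big]\big(\theta(p)-\theta(p_t)\big).$$
By (5.3), $\chi(x(s*p))-\chi(x(p))\to0$ uniformly in $p$. By (5.1) and (5.3),
$$(s*p-h_s(t))-(p-t)\to0$$
uniformly over $|p-t|\le T$, for each fixed $T$. By (5.2)–(5.4), the terms with $|p-t|>T$ have uniformly small sum when $T$ is large, both here and in the denominators. This proves (5.5).

**Step 5. The group law.** Put $y=x\circ\Theta^{-1}$, a Lipschitz curve. By (5.5),
$$\sup_q\|y(q+\theta(s))-y(q)\|\to0\qquad\text{as }\rho(s)\to0 .$$
Suppose that $\|x(t)-x(t')\|=\gamma$ is small. Slide $t'$ onto $\Sigma_{x(t)}$ and continue this crossing in both directions. The result is some $h_s$ with $\rho(s)\le\gamma$ and $|h_s(t)-t'|\le K\gamma$. By (5.5), $\Theta(t')-\Theta(t)=\theta(s)+o(1)$ as $\gamma\to0$. Therefore, uniformly in $r,r'$,
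$$\|y(r)-y(r')\|\to0\ \Longrightarrow\ \sup_q\|y(r+q)-y(r'+q)\|\to0 .$$
The operations $(y(r),y(r'))\mapsto y(r+r')$ and $y(r)\mapsto y(-r)$ are thus uniformly continuous. As in the classical theory of almost periodic motions [12], they extend to $M$ and make it an abelian topological group. ∎

**Lemma 5.2.** *If $\dim H<\infty$, the group $M$ in Lemma 5.1 is isomorphic to some $\mathbb T^k$.*

*Proof.* The periodic case is clear. Otherwise, keep the notation of the previous proof, and suppose that $G$ is not a Lie group.

We choose compact subgroups $U_0\supset N_1\supset N_2\supset\cdots$ with Lie quotients, and elements $g_j\in N_j\setminus\{o\}$, such that
$$D(o,b)\le\tfrac12D(o,g_j)\qquad\forall b\in N_{j+1}.$$
Lemma 2.2(i) permits this. Each $N_j$ is nontrivial because $G$ is not a Lie group. Every sufficiently small subgroup lies in $N_j$, because the Lie group $G/N_j$ has no small subgroups.

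Let $b_j$ minimize $D(o,\cdot)$ on the coset $g_j\oplus N_{j+1}$, and put $\delta_j=D(o,b_j)\ge\frac12D(o,g_j)>0$. Choose $y_j$ on the short orbit segment through $b_j$ with $\|y_j-o\|=\delta_j$.

For $i>j$ we have $b_i\in N_{j+1}$, so $\delta_i\le\delta_j$. By (4.9) and translation invariance,
$$\|y_j-y_i\|\ge D(b_j,b_i)=D(o,b_j\ominus b_i)\ge\delta_j\ge\delta_i .$$
The infinitely many nonzero vectors $y_j-o$ therefore make pairwise angles of at least $\pi/3$. This is impossible in finite dimension.

Hence $G$ is a Lie group. The map $(b,r)\mapsto\varphi_rb$ is a homeomorphism from a neighborhood of $(o,0)$ in $U_0\times\mathbb R$ onto a neighborhood of $o$ in $M$, with inverse given by sliding. So the compact connected group $M$ is locally Euclidean, and Lemma 2.2(ii) applies. ∎

### 5.2 The Main Theorems

**Theorem 5.1.** *Let $F:H\to H$ be continuous and quasimonotone. Let $\{u_n\}$ be admissible, relatively compact and not convergent. Then its cluster set $W$ is the disjoint union of the orbit closures, and the following hold.*

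(i) *Each orbit closure is diametral and is homeomorphic to a nontrivial compact connected abelian group.*

(ii) *If $\dim H<\infty$, each orbit closure $M$ is a torus. After an increasing change of parameter, each limit curve in $M$ has the form*
$$t\mapsto\Phi(t\omega\bmod\mathbb Z^k),$$
*where $\Phi:\mathbb T^k\to M$ is a homeomorphism and $\omega\in\mathbb R^k$ has rationally independent coordinates.*

*Proof.* Combine Lemmas 4.4, 5.1 and 5.2. The continuous homomorphisms $\mathbb R\to\mathbb T^k$ with dense image are exactly the maps $t\mapsto t\omega$ with $\omega$ as stated. ∎

**Theorem 5.2.** *In Theorem 5.1, $W$ is a single orbit closure if either*

(a) *$\sum\|u_n-z_n\|^2<\infty$ and some orbit closure has positive reach, or*

(b) *$z_n=u_n$ for all $n$.*

*Proof.* Let $M$ be an orbit closure, of positive reach in case (a). Let $p_n\in M$ be nearest to $z_n$. If $\langle F(z_n),p_n-z_n\rangle>0$, then Lemma 4.2(i), with $a=p_n$ and $p=z_n$, shows that a limit curve through $p_n$ moves strictly closer to $z_n$. This is impossible, as that curve lies in $M$. Hence (3.1) gives, for a constant $c$,
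$$\operatorname{dist}^2(u_{n+1},M)\le\|u_n-p_n\|^2+ce_n .$$

In case (a), let $q_n\in M$ be nearest to $u_n$. If $\|z_n-p_n\|\le1/(4c_0)$, then
$$\|z_n-q_n\|^2\ge\|z_n-p_n\|^2+\tfrac12\|q_n-p_n\|^2 .$$
It follows that
$$\|u_n-p_n\|^2-\|u_n-q_n\|^2\le-\tfrac12\|q_n-p_n\|^2+2\langle u_n-z_n,q_n-p_n\rangle\le2\|u_n-z_n\|^2 .$$
Thus in both cases, as long as $z_n$ is near $M$,
$$\operatorname{dist}^2(u_{n+1},M)\le\operatorname{dist}^2(u_n,M)+2\|u_n-z_n\|^2+ce_n.\tag{5.6}$$
The error terms are summable and $\liminf\operatorname{dist}(u_n,M)=0$. Start at an index where both the distance and the tail of the errors are small. By induction the distance stays small. So $\operatorname{dist}(u_n,M)\to0$, and $W=M$. ∎

By Remark 3.1(b), the $\omega$-limit set of a bounded trajectory of $v'+F(v)\in-N_C(v)$ in $\mathbb R^d$ is therefore a point or a single torus. This quasimonotone counterpart of [6] needs neither (A1) nor Lipschitz continuity.

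**Theorem 5.3.** *Assume (A1) and (A2), and let $\{u_n\}$ be generated by Algorithm 3.1. Suppose that $\{u_n\}$ is relatively compact, which is automatic if $H=\mathbb R^d$ or if the bounded closed subsets of $C$ are compact.*

(i) *Either $\{u_n\}$ converges strongly to a point of $S$, or its cluster set $W$ has the structure given in Theorem 5.1. In the second case $W\subset A$, and $W$ lies on a sphere about each point of $S_D$.*

(ii) *If $H=\mathbb R^d$, then $\{u_n\}$ converges to a point of $S$ unless $A$ contains a diametral torus lying on a sphere about each point of $S_D$. In particular, it converges whenever $A$ contains no simple closed curve.*

(iii) *If $H=\mathbb R^d$ with $d\le3$, the cluster set is a point or a single simple closed curve.*

*Proof.* If $u_n\to u$, then $u=P_C(u-\lambda F(u))$ with $\lambda=\lim\lambda_n>0$, so $u\in S$. Otherwise Theorem 5.1 applies, by Lemma 3.1. Since $\lambda_n\|F(z_n)\|=\tau_n\to0$, the operator vanishes on $W$. We already know that $W\cap S_D=\emptyset$ and that $\|u_n-p\|$ converges for $p\in S_D$. This proves (i) and (ii).

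For (iii), the cases $d\le2$ follow because $W$ lies on a sphere. Let $d=3$, and normalize that sphere to be the unit sphere $\mathbb S^2$. By invariance of domain, every orbit closure is a Jordan curve. Suppose there is more than one. By Sierpiński's theorem, a continuum cannot be partitioned into countably many, and at least two, nonempty closed sets. So there are uncountably many curves.

If one side of such a curve misses $W$, that side is a component of $\mathbb S^2\setminus W$. There are only countably many components. Hence some curve $M$ has points of $W$ on both sides. Since $W$ is connected, these points come arbitrarily near $M$ on each side. Lemma 4.4(iii) gives curves $M_1,M_2$ on opposite sides of $M$ such that $\operatorname{dist}(\cdot,M_i)$ has a small constant value $\delta_i>0$ on $M$.

Fix $p\in M$, and let $q_i\in M_i$ be nearest to $p$. The open caps $\mathbb S^2\cap B(q_i,\delta_i)$ miss $M$ and lie on opposite sides of it. So they are tangent at $p$. Let $e$ be a unit vector tangent to the sphere and normal to both caps at $p$. For $q\in M$ we have
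$$\langle q_i-p,q-p\rangle\le\tfrac12\|q-p\|^2,\qquad\langle p,q-p\rangle=-\tfrac12\|q-p\|^2 .$$
Hence the component of $q-p$ in $\operatorname{span}\{p,e\}$ has norm at most $c\|q-p\|^2$, where $c$ depends only on $\delta_1,\delta_2$.

Because $M$ separates the caps, it approaches $p$ along both directions of their common tangent line. So if $p$ is nearest to a point $z$, then $z-p\in\operatorname{span}\{p,e\}$. Thus $M$ has positive reach. Theorem 5.2(a) gives $W=M$, a contradiction. ∎

**Remark 5.1.** The conditions on $A$ in [11] and [15] make $A$ discrete. For relatively compact sequences, their convergence conclusions therefore follow from Theorem 5.3(i), without any weak continuity or growth assumption. We make no assertion about sequences that are not relatively compact.

## 6 Examples

The first example answers (P1). It also shows that no group can be removed from the conclusion of Theorem 5.1.

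**Example 6.1.** Let $C=H$ be $\mathbb C^k$ or complex $\ell^2$, regarded as a real Hilbert space. Choose real numbers $\omega_j$ with $0<|\omega_j|\le1$, and define
$$Jx=(i\omega_jx_j)_j,\qquad\psi(r)=\max\{0,\min\{r-1,3-r\}\},\qquad F(x)=\psi(\|x\|)Jx .$$
The operator $F$ is Lipschitz. Since $J$ is skew,
$$\langle F(x),y-x\rangle=\psi(\|x\|)\langle Jx,y\rangle,\qquad\langle F(y),y-x\rangle=\psi(\|y\|)\langle Jx,y\rangle .$$
So $F$ is quasimonotone and $0\in S_D$.

Fix any parameters in Algorithm 3.1, and write $\sigma_n=\|u_n\|-1$. Take $u_1$ with all coordinates nonzero and $\sigma_1>0$ small. While $\sigma_n$ is positive and small,
$$u_{n+1}^{(j)}=(1-a_nb_n\omega_j^2-ib_n\omega_j)\,u_n^{(j)},$$
where $a_n=\lambda_n\sigma_n$ and $b_n=\lambda_n(\|z_n\|-1)=a_n(1+O(\sigma_n))$. The multiplier has squared modulus
$$1-b_n\omega_j^2(2a_n-b_n-a_n^2b_n\omega_j^2)\in[1-O(\sigma_n^2),\,1].$$
By induction, $0<\sigma_n-c\sigma_n^2\le\sigma_{n+1}\le\sigma_n$ for a constant $c$. Hence $\sum\sigma_n=\infty$.

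The moduli of the coordinates do not increase, so $\{u_n\}$ is relatively compact. As $J$ is injective and $\|u_n\|\ge1$, we have $\inf\|Ju_n\|>0$. Lemma 3.1 now gives $\sum\sigma_n^2<\infty$.

Put $T_n=\sum_{l<n}b_l$. The multiplier equals $e^{-ib_n\omega_j}(1+O(\sigma_n^2))$. So there is a vector $v$, with all coordinates nonzero, such that $\|u_n-e^{-T_nJ}v\|\to0$. Since $T_n\to\infty$ and $T_{n+1}-T_n\to0$,
$$W=\overline{\{e^{-tJ}v:t\in\mathbb R\}} .$$
This set is homeomorphic to the dual of the discrete group generated by the $\omega_j$.

Rationally independent $\omega_1,\dots,\omega_k$ give $W\cong\mathbb T^k$ in $\mathbb R^{2k}$. In general, a nonzero countable torsion-free abelian group embeds in $\mathbb R$. After scaling, it is generated by its nonzero elements in $[-1,1]$. By Lemma 2.2(iii), *every nontrivial compact connected metrizable abelian group is homeomorphic to a cluster set of Algorithm 3.1 under (A1) and (A2).*

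The second example shows that the homeomorphism in Theorem 5.1 cannot be replaced by a rigid description.

**Example 6.2.** Let $C=H=\mathbb R^3$. Let $V$ be the open $1/4$-neighborhood of the unit circle in the plane $x_3=0$. For small $\kappa>0$, put
$$T(\vartheta)=(-\sin\vartheta,\ \cos\vartheta,\ \kappa\cos3\vartheta).$$
For $x\in V$, the function $\vartheta\mapsto\langle T(\vartheta),x\rangle$ has exactly two zeros modulo $2\pi$, at $\vartheta(x)$ and $\vartheta(x)+\pi$. It has the sign of $\sin(\vartheta(x)-\vartheta)$. Here $\vartheta(x)$ is smooth and $C^1$-close to the polar angle.

Set $v(x)=T(\vartheta(x))$. Then $\langle v(x),x\rangle=0$. Both $\langle v(x),y-x\rangle$ and $\langle v(y),y-x\rangle$ have the sign of $\sin(\vartheta(y)-\vartheta(x))$. Take a smooth $\zeta\ge0$ with compact support in $V$, equal to $1$ within distance $1/8$ of the circle. Then
$$F(x)=-\zeta(x)\max\{\|x\|-1,0\}\,v(x),$$
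extended by zero, satisfies (A2), and $0\in S_D$.

The reflection $x_1\mapsto-x_1$ reverses the field $v$. Each integral curve near the circle crosses the plane $x_1=0$ twice, so it is closed. It is not planar, because its tangent vectors include every $T(\vartheta)$. Let $M$ be the integral curve through $(0,1,0)$.

Take $\xi_n=0$ and $\lambda_1\le\mu/L$, so that $\lambda_n=\lambda_1$. Start from $u_1=(0,1+\sigma_1,0)$ with $\sigma_1>0$ small, and write $\sigma_n=\|u_n\|-1$. Since $\langle F(x),x\rangle=0$,
$$\|u_{n+1}\|^2=\|u_n\|^2-\|u_n-z_n\|^2+\lambda_1^2\|F(u_n)-F(z_n)\|^2 .$$
As before, this gives $0<\sigma_n-c\sigma_n^2\le\sigma_{n+1}\le\sigma_n$. It also gives $\sum\|u_n-z_n\|^2=O(\sigma_1)$.

If $z$ is near $M$ and $p\in M$ is nearest to it, then $\langle v(p),z\rangle=0$. Hence $\vartheta(z)=\vartheta(p)$ and $\langle F(z),z-p\rangle=0$. The derivation of (5.6) therefore applies to the smooth curve $M$, with $e_n=0$. It keeps all iterates within $O(\sqrt{\sigma_1})$ of $M$.

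Consequently
$$u_{n+1}-u_n=\lambda_1(\|z_n\|-1)\,v(z_n),$$
with positive coefficients that tend to zero and have infinite sum. The sequence does not converge, and its limit curves are reparametrized integral curves of $v$. By Theorem 5.3(iii), its cluster set is a single nonplanar closed curve. Such a curve is not an orbit of a one-parameter group of isometries of $\mathbb R^3$.

## 7 Conclusion

In finite dimension, under (A1) and (A2) alone, the self-adaptive Tseng algorithm can fail to converge only by circulating along tori of non-Minty zeros. The finiteness and separation conditions of [11, 15] can thus be replaced by the absence of simple closed curves in $A$. For relatively compact sequences in Hilbert space, the possible orbit closures are, up to homeomorphism, exactly the nontrivial compact connected metrizable abelian groups.

A nonconvergent run has a single orbit closure when $d\le3$, and in any dimension when one orbit closure has positive reach. We have not determined whether Algorithm 3.1 can accumulate on several nonsmooth tori when $d\ge4$.
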